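# A Tight Trade-off between Match Accuracy and Payload Sums in Differentially Private Set Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private set intersection is used either to select common users or to add up their payloads. The DP-PSI protocol of Du et al. serves both purposes with one output: it releases the intersection through randomized response, and the receiver sums over the released set. The set has optimal precision and recall, but a sum over $n$ records has mean squared error of order $n$.

We determine how far this can be improved by any mechanism with the same privacy, even one run by a trusted party. Fix the randomized-response parameter $\epsilon$, and allow the set to be only as accurate as randomized response with parameter $\epsilon-\eta$, where $0<\eta\le\min\{1,\epsilon/2\}$. For worst-case payloads in the unit ball of $\mathbb R^d$, and $\delta$ at most a small constant times $\eta$, the optimal mean squared error of the sum is
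$$\frac d{\eta^2}\min\Big\{d,\ \ln\frac\eta\delta,\ \ln\Big(1+\frac{n\eta^2}d\Big)\Big\},$$
up to factors depending only on $\epsilon$. Thus error $o(n)$ is possible exactly when $\eta\gg\sqrt{d/n}$. The third term is attained by a new mechanism, not known to be efficient, that reuses the released set.

For scalar payloads and pure privacy we also find the constant. If $n^{-1/2}\ll\eta\ll1$ and the mean absolute deviation $\mu$ of the payloads from their median is bounded away from zero, the optimal error is $(2+o(1))\mu^2/\eta^2$.

## I. DP-PSI Preliminaries

In DP-PSI [1], a sender holds a set $X$. A receiver holds a set $Y$ and enters a subsample $Y_{\rm sub}=\{y_1,\dots,y_n\}$, which we regard as fixed. Record $y_i$ has a payload $a_i\in\mathbb R^d$ of Euclidean norm $|a_i|\le1$, known to the receiver. Let $z_i=\mathbf 1[y_i\in X]$, and let $A$ have columns $a_i$. The payload sum is $Az$.

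Write $q(x)=1/(1+e^x)$, $q=q(\epsilon)$ and $p=1-q$. The receiver obtains a set whose indicator $o\in\{0,1\}^n$ is $z$ with each bit flipped independently with probability $q$. This is randomized response [2], and [1] derives its parameters by optimizing precision and recall. After debiasing, the sum computed from $o$ has mean squared error $e^\epsilon(e^\epsilon-1)^{-2}\sum_i|a_i|^2$. Releasing only the sum would allow error $O(d^2)$ [3]. We ask whether a correlated mechanism can deliver both the optimal set and an accurate sum.

Earlier lower bounds do not answer this question.

- The bounds for linear queries [3], [4] use the whole budget, so they cannot exceed $O(d^2)$ here.
- The two-party bound of McGregor et al. [5] does not apply to a trusted party.
- The optimal composition theorem [6] concerns running given mechanisms together. It does not exclude a better joint mechanism.

The closest result in spirit is the uncertainty principle of Abowd et al. [7]. Their logarithmic trade-off between a total and its parts arises from requiring nonnegative microdata. Ours allows outputs of any form.

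Throughout, $c,C>0$ denote constants that depend only on $\epsilon$ and may change from line to line. We put $\eta_0=\min\{1,\epsilon/2\}$ and $\ln(\eta/0)=\infty$.

## II. Joint Release Mechanism and its Privacy Definition

Du et al. adopt bounded DP, in which one element of $X$ is replaced. This can change one bit of $z$ or *swap* a one with a zero, and we call such vectors neighbors. The calculation in [1] covers one changed bit. Because of swaps, the exact bounded-DP budget of their output is $2\epsilon$, and we allow this budget to every competitor.

**Definition 1.** A mechanism $\mathcal M$ that maps $z$ to $(o,W)\in\{0,1\}^n\times\mathbb R^d$ is *$(\eta,\delta)$-admissible* if:

1. $\Pr[\mathcal M(z)\in E]\le e^{2\epsilon}\Pr[\mathcal M(z')\in E]+\delta$ for all neighbors $z,z'$ and all events $E$;
2. for every $z$, the expected fraction of indices with $o_i\ne z_i$ is at most $q(\epsilon-\eta)$.

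The second condition holds whenever recall and false-positive rate are as good as those of [1] at parameter $\epsilon-\eta$.

**Definition 2.** Let $R(A,\eta,\delta)=\inf_{\mathcal M}\max_z\mathbb E|W-Az|^2$, where $\mathcal M$ ranges over admissible mechanisms and may depend on $A$. Let $R^*(n,d,\eta,\delta)=\sup_AR(A,\eta,\delta)$.

We assume that $X$ and the universe are large enough for every $z$ to occur. Our lower bounds use only swaps, which leave $X\setminus Y_{\rm sub}$ unchanged.

### A. Joint Release Mechanism

Let $0<\eta\le\eta_0$ and $0\le\delta\le\eta/e$.

1) Release $o$ by randomized response with flip probability $q_1=q(\epsilon-\eta)$. Put $\hat z_i=(o_i-q_1)/(1-2q_1)$. The errors $\zeta_i=\hat z_i-z_i$ are independent and centered, and Hoeffding's lemma gives
$$\mathbb Ee^{t\zeta_i}\le e^{vt^2/2},\qquad v=\tfrac14\coth^2(\epsilon/4).\tag{1}$$

2) Release whichever of the following has the best error bound:

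- (a) $A\hat z$;
- (b) $Az$ plus noise with density proportional to $e^{-\eta|u|}$, as in [3];
- (c) if $\delta>0$, $Az$ plus Gaussian noise of variance $8\ln(\eta/\delta)/\eta^2$ per coordinate;
- (d) $\mathsf{Refine}(A,\eta)$, defined next.

The idea of $\mathsf{Refine}$ is to estimate each $\langle\theta,Az\rangle$ with clipped coefficients on the private bits, and to put the overflow on the already released bits. Set
$$L=\ln(e+vn\eta^2/d),\quad\tau=\eta/4,\quad\sigma=2\sqrt L/\tau,\quad\phi(x)=\operatorname{sign}(x)(|x|-\tau)_+.$$
With $g$ a standard Gaussian vector, define
$$\phi_i(\theta)=\mathbb E_g\,\phi(\langle\theta+g/\sigma,a_i\rangle),\qquad f_\theta(z)=\sum_i\big[(\langle\theta,a_i\rangle-\phi_i(\theta))z_i+\phi_i(\theta)\hat z_i\big].$$
We use only those $\theta$ whose overflow is small:
$$\Psi(\theta)=\frac v2\sum_i\phi(\langle\theta,a_i\rangle)^2,\qquad F(\theta)=\mathbb E_g\Psi(\theta+g/\sigma)+\frac{\sigma^2|\theta|^2}2,\qquad K=\{F\le2d\}.$$
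Write $\|u\|=\max_{\theta\in K}\langle\theta,u\rangle$. Below, $B$ and $C_0$ are large absolute constants.

**Algorithm 1:** $\mathsf{Refine}(A,\eta)$.

1. If $d\le B^2L$, return estimate (b).
2. Draw $W_1$ with density proportional to $e^{-\Phi(y)}$, where $\Phi(y)=\max_{\theta\in K}[\langle\theta,y\rangle-f_\theta(z)]$.
3. Put $d'=\lceil d/B\rceil$ and $\lambda=C_0\sigma/\sqrt{d'}$. Without looking at $z$ or $\hat z$, fix a $d'\times d$ matrix $G$ such that, for $\mathcal B=\{i:|Ga_i|>2\}$,
$$|u|\le|Gu|+\lambda\|u\|\ \text{ for all }u,\qquad\sum_{i\in\mathcal B}|Ga_i|^2\le6ne^{-L}.\tag{2}$$
4. Let $A'$ have columns $Ga_i/2$ for $i\notin\mathcal B$, and zero columns otherwise. Put $W_2=2\,\mathsf{Refine}(A',\eta/2)+\sum_{i\in\mathcal B}Ga_i\hat z_i$.
5. Return a minimizer $W$ of $\lambda\|y-W_1\|+|Gy-W_2|$.

**Remark:**

1. Line 2 is an exponential mechanism [8] that perturbs the $K$-norm mechanism of Hardt and Talwar [3].
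2. The Gaussian smoothing follows the PAC-Bayesian method of Catoni and Giulini [9].
3. Recursion on the dimension appears in [3], and random projection for private queries in [10].

**Lemma 3.** The joint release mechanism is $(\eta,\delta)$-admissible. It is also $(\epsilon,\delta)$-DP for a change of one bit.

The proof is in Appendix A.

## III. Accuracy Analysis

### A. Accuracy of the Joint Release

The next two statements, proved in Appendix B, hold for every $A$, $z$ and $\eta>0$ under (1). Expectations include the randomness of $\hat z$.

**Lemma 4.** The set $K$ is a symmetric convex body, and $\mathbb E\|W_1-Az\|^2\le Cd^2$. When $d>B^2L$, a matrix satisfying (2) exists.

**Proposition 5.** The output of $\mathsf{Refine}(A,\eta)$ satisfies $\mathbb E|W-Az|^2\le CdL/\eta^2$.

### B. Lower Bound for Every Mechanism

Let $0<\eta\le\eta_0$ and $\ell=\min\{\ln(\eta/\delta),\ln(n\eta^2/d)\}$. Through Proposition 8, assume $\ell\ge\ell_0$ for a large constant $\ell_0$. In particular, $1/n\le\eta$.

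Proof outline:

- In the *first step*, we show that the two output bits of a swapped pair use all but $O(\eta)$ of its budget.
- In the *second step*, we decouple the pair from the error of the sum. That error must then hide the swap with the remaining budget.
- In the *third step*, we show that a short error vector cannot do so in a random direction.

*First Step.* Draw the $a_i$ independently and uniformly from the unit ball. Let $m=\lfloor n/2\rfloor$, and arrange the first $2m$ records uniformly at random into ordered pairs $(i_k,j_k)$. For independent fair bits $x_k$, set $z_{i_k}=x_k$ and $z_{j_k}=1-x_k$. A leftover record has bit zero.

Run an admissible mechanism for $A$ with mean squared error at most $\rho^2=2R^*$. Here $R^*>0$ by (13) below. The mechanism does not see the pairing. It can be chosen piecewise constant in $A$, since the sums vary uniformly continuously with $A$. Put
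$$U=W-Az+N,\qquad N\sim\mathcal N(0,\rho^2I/d)\text{ independent}.$$

Call the resulting law $P$. Let $\beta$ be the realized fraction of wrong bits among the paired records, and define
$$\omega=\frac1{1+(e^\epsilon-1)\beta},\qquad dQ=\frac{\omega\,dP}{\mathbb E_P\omega}.$$
Then $e^{-\epsilon}\le dQ/dP\le e^\epsilon$.

For pair $k$, let $\mathsf g$ indicate that both output bits are right, and $\mathsf b$ that both are wrong. Its *context* $\mathcal C_k$ consists of $A$, the pairing, the output bits of pairs $1,\dots,k$, and $x_1,\dots,x_{k-1}$. Put $\alpha=(o_{i_k}-o_{j_k})(a_{i_k}-a_{j_k})$. A *test* is a measurable function $h:\mathbb R^d\to[0,1]$ that may also depend on $\mathcal C_k$.

**Lemma 6.** There is a constant $c_0\in(0,1]$ such that, for every $k$ and every test $h$,
$$\mathbb E_Q\mathsf g\ge c_0,\qquad\mathbb E_Q[e^{2\epsilon}\mathsf b-\mathsf g]\le C\eta,\tag{3}$$
$$\mathbb E_Q[\mathsf g\,h(U+\alpha)]\le(1+C/n)e^{2\epsilon}\,\mathbb E_Q[\mathsf b\,h(U)]+C\delta.\tag{4}$$

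*Second Step.* The vector $U$ carries $O(d)$ nats in total, so some $x_k$ is nearly independent of $U$ given its context. This use of the chain rule is familiar from pinning and correlation rounding [11], [12]. Here it removes the factor $e^{2\epsilon}$ from (4).

**Lemma 7.** There are constants $r_0>0$ and $C_1\ge1$, an index $k$, and a weight $\varphi=\varphi(\mathcal C_k)\in[0,1]$ such that:

1. the mutual information satisfies $I_P(a_{i_k}-a_{j_k};U)\le Cd/n$;
2. $\mathbb E_Q\varphi\ge c_0/2$, and $\varphi=0$ whenever $|\alpha|<r_0$;
3. with $\kappa=C_1\eta$, every test satisfies
$$\mathbb E_Q[\varphi\,h(U+\alpha)]\le(1+\kappa)\mathbb E_Q[\varphi\,h(U)]+C\eta e^{-\ell}.\tag{5}$$

*Third Step.* Iterating (5) forces a long tail in the direction of $\alpha$. Comparing it with concentration on the sphere gives the following bound.

**Proposition 8.** If $0<\eta\le\eta_0$ and $\ell\ge\ell_0$, then $R^*\ge c\,d\min\{d,\ell\}/\eta^2$.

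These steps are proved in Appendices C–E. Appendix F combines them with Proposition 5 to give the main result.

**Theorem 9.** Fix $\epsilon>0$. For all $n\ge2$, $d\ge1$, $0<\eta\le\eta_0$ and $0\le\delta\le c\eta$,
$$R^*(n,d,\eta,\delta)=\Theta\Big(\frac d{\eta^2}\min\Big\{d,\ \ln\frac\eta\delta,\ \ln\Big(1+\frac{n\eta^2}d\Big)\Big\}\Big).$$
Moreover, $R^*(n,d,0,0)=\Theta(n)$. All constants depend only on $\epsilon$.

The theorem also holds if privacy is defined as $(\epsilon,\delta)$-DP for one changed bit. That condition implies $(2\epsilon,(1+e^\epsilon)\delta)$-DP for neighbors, and our mechanism meets it by Lemma 3.

### C. Optimal Constant for One Payload

The experiments in [1] sum a single payload. For $a\in[-1,1]^n$, put $\mu=\min_t\frac1n\sum_i|a_i-t|$.

**Theorem 10.** Fix $\epsilon>0$, and consider any sequence of instances with $\eta\to0$, $n\eta^2\to\infty$ and $\mu$ bounded away from zero. Then
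$$R(a,\eta,0)=(2+o(1))\,\mu^2/\eta^2.$$
If instead all payloads are equal, then $R(a,0,0)\le2/\epsilon^2$ for every $n$.

The proof is in Appendix G. This theorem is specific to bounded DP. Its optimal mechanism uses payload-dependent flip probabilities, as Definition 1 permits.

The last assertion says that an accurate intersection size can be appended to the output of [1] at no cost in the bounded-DP budget, precision or recall. Fitzsimons et al. [13] observed a similar free count in mean estimation.

## IV. Evaluations

Our comparison is analytic. The table gives orders of mean squared error for fixed $\epsilon$ and $\delta=0$. The column "Independent noise" takes the better of randomized response and a separate release at the Hardt–Talwar rate $d\min\{d,\ln(n/d)\}/\eta^2$.

| Setting | Du et al. [1] | Independent noise | Optimum |
|---|---|---|---|
| $\eta=0$, worst-case payloads | $n$ | $n$ | $\Theta(n)$ |
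| $d=\sqrt n$, $\eta^2=d\ln n/n$ | $n$ | $n$ | $\Theta(n\ln\ln n/\ln n)$ |
| $d=1$, $\eta=n^{-1/4}$ | $n$ | $\sqrt n$ | $\Theta(\sqrt n)$ |
| $\eta=0$, intersection size | $n$ | $n$ | $O(1)$ |

At its own precision and recall, the worst-case error of [1] can be improved by at most a constant factor. Ordinary budget splitting is order-optimal when one of the first two terms of Theorem 9 is the smallest. The second row shows that reusing the released set can improve on both earlier rates by an unbounded factor.

These results concern the ideal functionality. We do not optimize the dependence on $\epsilon$, and we do not know how to run Line 2 of Algorithm 1 in polynomial time.

## Appendix

### A. Proof of Lemma 3

Fix $o$. The coefficient of $z_i$ in $f_\theta$ is an average of values $x-\phi(x)\in[-\tau,\tau]$. Changing one bit therefore changes $\Phi$ by at most $\tau$, so Line 2 is $\eta/2$-DP. Estimate (b) is $\eta$-DP for one bit by the triangle inequality. By induction and composition, so is $\mathsf{Refine}$. Two changed bits cost at most $2\eta$.

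For (c), suppose $j\in\{1,2\}$ bits change. The privacy loss $\mathcal L$ is Gaussian, with standard deviation $s\le j\eta/\sqrt{8\ln(\eta/\delta)}\le\eta$ and mean $s^2/2\le j\eta/2$. The additive privacy parameter at level $j\eta$ is at most
$$\mathbb E(\mathcal L-j\eta)_+\le se^{-j^2\eta^2/(8s^2)}\le\delta.$$

Step 1 costs $j(\epsilon-\eta)$ and has the required accuracy. Composition finishes the proof. ∎

### B. Proofs of Lemma 4 and Proposition 5

*The body $K$.* If $\xi\sim\mathcal N(0,s^2)$, shifting the Gaussian integral by $\tau$ gives $\mathbb E\phi(\xi)^2\le s^2e^{-\tau^2/(2s^2)}$. We apply this with $s^2\le2/\sigma^2=\tau^2/(2L)$ and obtain
$$\mathbb EF(g/\sigma)\le\frac{vn\tau^2}{4L}e^{-L}+\frac d2\le d.$$
The function $F$ is even, convex and coercive, and $F(0)\le d$ by Jensen's inequality. So $K$ is a symmetric convex body. Convexity also gives $\theta/t\in K$ for $t=1+F(\theta)/d$. Hence
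$$\mathbb E\sup_{\|u\|\le1}\langle g,u\rangle\le\sigma\,\mathbb E[1+F(g/\sigma)/d]\le2\sigma.\tag{6}$$

*The first estimate.* Put $Z(\theta)=\sum_i\phi(\langle\theta,a_i\rangle)\zeta_i$ and $\Xi=\ln\mathbb E_g\exp[(Z-\Psi)(g/\sigma)]$. By (1), $\mathbb Ee^\Xi\le1$, and so $\mathbb E\Xi_+^2\le2$.

The relative entropy of the law of $\theta+g/\sigma$ from that of $g/\sigma$ is $\sigma^2|\theta|^2/2$. The Donsker–Varadhan inequality therefore gives, for all $\theta$ simultaneously,
$$f_\theta(z)-\langle\theta,Az\rangle=\mathbb E_gZ(\theta+g/\sigma)\le F(\theta)+\Xi.$$
The left side is odd in $\theta$. Consequently $|\Phi(y)-\|y-Az\||\le2d+\Xi_+$ for all $y$, and
$$\mathbb E\big[e^{\|W_1-Az\|/2}\mid\hat z\big]\le e^{4d+2\Xi_+}\frac{\int e^{-\|u\|/2}du}{\int e^{-\|u\|}du}=2^de^{4d+2\Xi_+}.$$
Thus $\|W_1-Az\|$ exceeds $10d+4\Xi_++s$ with probability at most $e^{-s/2}$. This proves the second-moment bound.

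*The projection.* Let $G$ have independent $\mathcal N(0,1/d')$ entries. The matrix deviation inequality [14, Theorem 9.1.1] states that, for every bounded symmetric $T\subset\mathbb R^d$,
$$\mathbb E\sup_{u\in T}\big||Gu|-|u|\big|\le\frac{C'}{\sqrt{d'}}\,\mathbb E\sup_{u\in T}\langle g,u\rangle,$$
with $C'$ absolute. Apply it to $T=\{\|u\|\le1\}$, using (6).

For $|a|\le1$, the chi-squared Chernoff bound gives $\Pr[|Ga|>2]\le e^{-0.8d'}$. Since $\mathbb E|Ga|^4\le3$ and $d'\ge BL$, Cauchy–Schwarz gives $\mathbb E[|Ga|^2;|Ga|>2]\le2e^{-L}$. With $C_0=6C'$, Markov's inequality shows that each requirement in (2) fails with probability at most $1/3$. This proves Lemma 4.

*The recursion.* We prove by induction on $d$, for all $\eta$, that the root mean squared error is at most $C_*\sqrt{dL}/\eta$. Estimate (b) has mean squared error $d(d+1)/\eta^2$, so Line 1 meets the bound if $C_*\ge2B$.

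Otherwise $d'\le2d/B<d$, and the recursive call has parameter $L'\le L(1+\ln B)$. By induction, (2) and Minkowski's inequality,
$$\big(\mathbb E|W_2-GAz|^2\big)^{1/2}\le\frac{4C_*\sqrt{d'L'}}\eta+\sqrt{6vne^{-L}},$$
and $vne^{-L}\le d/\eta^2$. By (2) and the minimality of $W$,
$$|W-Az|\le2\big(\lambda\|W_1-Az\|+|W_2-GAz|\big).$$
The root mean squared error is therefore at most
$$\Big(C\sqrt B+8C_*\sqrt{2(1+\ln B)/B}\Big)\frac{\sqrt{dL}}\eta,$$
with $C$ independent of $B$ and $C_*$. Choose $B$ so that the coefficient of $C_*$ is at most $1/2$, and then choose $C_*$ large. No independence between levels is needed. ∎

### C. Proof of Lemma 6

Define
$$\Gamma(x)=e^{2\epsilon}x^2-(1-x)^2=(x/q-1)\big(1+(e^\epsilon-1)x\big).$$
Expansion gives
$$e^{2\epsilon}xy-(1-x)(1-y)=\Gamma\Big(\frac{x+y}2\Big)-(e^{2\epsilon}-1)\Big(\frac{x-y}2\Big)^2.\tag{7}$$

Let $f_0,f_1$ be the realized error rates among the paired zeros and ones, so $\beta=(f_0+f_1)/2$. Given $(A,z,o,W)$, pair $k$ consists of a uniform one and an independent uniform zero. The conditional means of $\mathsf b$ and $\mathsf g$ are thus $f_0f_1$ and $(1-f_0)(1-f_1)$.

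Admissibility gives $\mathbb E_P\beta\le q(\epsilon-\eta)+1/n$. By (7),
$$\mathbb E_P[\omega(e^{2\epsilon}\mathsf b-\mathsf g)]\le\mathbb E_P[\omega\Gamma(\beta)]=\mathbb E_P\beta/q-1\le C\eta.$$
Also $\mathbb E_P\mathsf g\ge1-2\mathbb E_P\beta\ge c$, because $\eta\le\epsilon/2$ and $n\ge e^{\ell_0}$. This proves (3).

For (4), fix $A$, the pairing, $N$ and $z$, and let $z'$ be $z$ with pair $k$ swapped. Apply privacy to the $[0,1]$-valued function $\omega\,\mathsf g\,h(U+\alpha)$ of the output, computed with $z$.

An output that is right on both bits for $z$ is wrong on both for $z'$. For such an output, $W-Az+\alpha=W-Az'$, the context is the same for both inputs, and the two values of $\omega$ differ by a factor of at most $1+C/n$. Given the pairing, $z'$ has the same law as $z$. Averaging and dividing by $\mathbb E_P\omega$ gives (4). ∎

### D. Proof of Lemma 7

We use the following change of measure. If two laws have relative entropy at most $J$ in either direction, then for $0\le h\le1$ and $0<\gamma\le1$,
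$$\mathbb E_1h\le(1+\gamma)\mathbb E_2h+2J/\gamma.\tag{8}$$
Indeed, their densities satisfy $\int(\sqrt{p_1}-\sqrt{p_2})^2\le J$. Minkowski's inequality gives $\sqrt{\mathbb E_1h}\le\sqrt{\mathbb E_2h}+\sqrt J$, and squaring gives (8).

Under $Q$, the noise $N$ is still independent and Gaussian, and $\mathbb E_Q|W-Az|^2\le e^\epsilon\rho^2$. The chain rule and the Gaussian maximum-entropy bound give
$$\sum_kI_Q(x_k;U\mid\mathcal C_k)\le\tfrac d2\ln(1+e^\epsilon).$$
Under $P$, the differences $a_{i_k}-a_{j_k}$ are independent, so similarly $\sum_kI_P(a_{i_k}-a_{j_k};U)\le\frac d2\ln2$. Fix $k$ for which both summands are at most $Cd/n$.

Let $\bar g=\mathbb E_Q[\mathsf g\mid\mathcal C_k]$ and $\bar b=\mathbb E_Q[\mathsf b\mid\mathcal C_k]$. Both $\mathsf g$ and $\mathsf b$ are functions of $(\mathcal C_k,x_k)$. Compare the $Q$-law of $(\mathcal C_k,x_k,U)$ with its version in which $x_k$ and $U$ are conditionally independent. Applying (8) with $\gamma=\eta$ to both sides of (4) yields
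$$\mathbb E_Q[\bar g\,h(U+\alpha)]\le\mathbb E_Q[\tilde b\,h(U)]+\Delta,\tag{9}$$
where $\tilde b=(1+C\eta)e^{2\epsilon}\bar b$ and $\Delta=C(\delta+d/(n\eta))\le C\eta e^{-\ell}$.

The test $h=\mathbf 1[\bar g>\tilde b]$ gives $\mathbb E_Q(\bar g-\tilde b)_+\le\Delta$. By (3), $\mathbb E_Q(\tilde b-\bar g)\le C\eta$. Hence $\mathbb E_Q(\tilde b-\bar g)_+\le C\eta$, and for large enough $C_1$,
$$\mathbb E_Q[\bar g;\ \tilde b>(1+\kappa)\bar g]\le C\eta/\kappa\le c_0/4.$$

If $\bar g>0$, the two output bits differ, so $|\alpha|=|a_{i_k}-a_{j_k}|$. Take $r_0=c_0e^{-\epsilon}/4$. By volume, $Q(|a_{i_k}-a_{j_k}|<r_0)\le e^\epsilon r_0^d\le c_0/4$.

Let $\mathcal G=\{\tilde b\le(1+\kappa)\bar g,\ |\alpha|\ge r_0\}$ and $\varphi=\bar g\mathbf 1_{\mathcal G}$. Then $\mathbb E_Q\varphi\ge c_0/2$. Applying (9) to the test $\mathbf 1_{\mathcal G}h$ gives (5). ∎

### E. Proof of Proposition 8

Let $d\nu=\varphi\,dQ$, so that $\nu\le e^\epsilon P$. Write $U=T\alpha/|\alpha|+U_\perp$ with $U_\perp\perp\alpha$. Put $r^2=8e^\epsilon\rho^2/c_0$. Since $\mathbb E_P|U|^2\le2\rho^2$, Markov's inequality gives $\nu(|U_\perp|\le r)\ge c_0/4$.

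Let $\psi(s)=\nu(T\ge s,\ |U_\perp|\le r)$. Adding $\alpha$ leaves $U_\perp$ unchanged and raises $T$ by at least $r_0$. So (5) gives
$$\psi(s-r_0)\le(1+\kappa)\psi(s)+C\eta e^{-\ell}.$$
Put $\Lambda=\min\{d,\ell\}$ and $t=r_0\lceil\Lambda/(16\kappa)\rceil\ge c\Lambda/\eta$. Iterating $2t/r_0$ times gives
$$\psi(-t)\le Ce^{\Lambda/8}\big(\psi(t)+e^{-\ell}\big).$$
Let $\pi=\nu(|T|\ge t,\ |U_\perp|\le r)$. Then $\psi(t)\le\pi$ and $\psi(-t)\ge c_0/4-\pi$. For large $\ell_0$, it follows that
$$\pi\ge ce^{-\Lambda/8}.\tag{10}$$

On the event defining $\pi$, the cosine of the angle between $U$ and $a_{i_k}-a_{j_k}$ has absolute value at least $s=t/\sqrt{t^2+r^2}$. Under $P$ the second vector has uniform direction. If the two vectors were independent, the spherical cap bound would limit this probability to $2e^{-ds^2/2}$. By Lemma 7(1) and (8) with $\gamma=1$,
$$\pi\le Ce^{-ds^2/2}+Cd/n.\tag{11}$$
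Since $d/n\le e^{-\ell}$, (10) and (11) imply, for large $\ell_0$, that
$$\frac{dt^2}{2(t^2+r^2)}\le\frac\Lambda8+C_2,\tag{12}$$
where $C_2$ does not depend on $\ell_0$. We also require $\ell_0\ge8C_2$.

If $\Lambda\ge8C_2$, then (12) gives $r^2\ge(2d/\Lambda-1)t^2\ge dt^2/\Lambda\ge cd\Lambda/\eta^2$.

Otherwise $\Lambda=d<8C_2$. Then (10) and the Markov bound $\pi\le C\rho^2/t^2$ give $\rho^2\ge cd^2/\eta^2$. Both cases prove the claim. ∎

### F. Proof of Theorem 9

*Upper bound.* Estimates (b) and (c) give the first two terms. Estimate (a) has error at most $vn$, which gives the third term when $n\eta^2\le d$. Proposition 5 gives it when $n\eta^2>d$.

*Lower bound.* First take $a_1=-a_2$ of unit length, and swap these two records. The sum moves by $2$, so the open unit balls around the two sums are disjoint. Privacy and Markov's inequality give
$$R^*\ge(1-\delta)/(1+e^{2\epsilon}).\tag{13}$$

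Assume $\delta\le e^{-\ell_0}\eta$. If $n\eta^2/d\ge e^{\ell_0}$, Proposition 8 gives the result. Otherwise it suffices to prove $R^*\ge cn$, since the claimed rate never exceeds $n$. When $n\eta_0^2<e^{\ell_0}$, this follows from (13). In the remaining case set
$$d_1=\min\{d,\lfloor n\eta_0^2e^{-\ell_0}\rfloor\},\qquad\eta_1=\max\{\eta,\sqrt{e^{\ell_0}d_1/n}\}\le\eta_0.$$
Then $e^{\ell_0}\le n\eta_1^2/d_1\le2e^{\ell_0}$. The quantity $R^*$ is nondecreasing in $d$ and nonincreasing in $\eta$. Proposition 8 therefore gives $R^*\ge cd_1/\eta_1^2\ge cn$.

For $\eta=\delta=0$, the lower bound follows by monotonicity, and randomized response attains it. ∎

### G. Proof of Theorem 10

*Upper bound.* Let $t$ be a median of the payloads. Release bit $i$ by randomized response with parameter $\epsilon_i=\epsilon-|a_i-t|/s$. Also release
$$W'=\sum_i(a_i-t)z_i+\mathrm{Lap}(s),\qquad W''=\sum_iz_i+\mathrm{Lap}(1/\epsilon),\qquad W=W'+tW''.$$
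One changed bit costs $\epsilon_i+|a_i-t|/s+\epsilon=2\epsilon$. A swap preserves the count and costs $\epsilon_i+\epsilon_j+|a_i-a_j|/s\le2\epsilon$.

The average flip probability is $q+pq\mu/s+O(s^{-2})$, while $q(\epsilon-\eta)=q+pq\eta+O(\eta^2)$. So some $s=(1+o(1))\mu/\eta$ is admissible, and the error is at most $2s^2+2/\epsilon^2$. For equal payloads, take $\epsilon_i=\epsilon$ and omit $W'$.

*Lower bound.* Let $z$ be uniform on $\{0,1\}^n$, and put $V=\eta(W-Az)/\mu$. Suppose that admissible mechanisms achieve $\mathbb EV^2\le2-\iota$ along a subsequence, for some fixed $\iota>0$. We write $\mathcal E$ for any random variable with $\mathbb E|\mathcal E|=O(n^{-1/2})=o(\eta)$, and $O_P,o_P$ for orders in probability.

*(a) Summing over swaps.* For deterministic weights $w\in[0,1]^n$ of total mass $|w|_1=\Omega(n)$, and for $y\in\{0,1\}$, define
$$g_y(w)=\frac2{|w|_1}\sum_iw_i\mathbf 1[o_i=y=z_i],\qquad b_y(w)=\frac2{|w|_1}\sum_iw_i\mathbf 1[o_i=y\ne z_i].$$
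Since $z$ is uniform, $g_y(w)=1-b_{1-y}(w)+\mathcal E$. Put
$$D(w,w')=e^{2\epsilon}b_1(w)b_0(w')-g_1(w)g_0(w').$$

Let $H\ge0$ be a bounded function of $(z,o,W)$, and let $H^{ij}$ be its value with $z_i,z_j$ swapped. Privacy gives
$$\mathbb E[H^{ij};\ o_i=z_i=1,\ o_j=z_j=0]\le e^{2\epsilon}\,\mathbb E[H;\ o_i=1\ne z_i,\ o_j=0\ne z_j].$$
Summing with weights, we obtain
$$\mathbb E[D(w,w')H]\ge\mathbb E\sum_{\substack{i:\,o_i=z_i=1\\ j:\,o_j=z_j=0}}\frac{4w_iw'_j}{|w|_1|w'|_1}(H^{ij}-H).\tag{14}$$
A swap changes $D$ by $O(1/n)$. Taking $H=\max\{-D,0\}$ gives $\mathbb EH^2=O(1/n)$. Hence $D(w,w')\ge\mathcal E$.

*(b) The error rates concentrate.* Put $\beta(w)=(b_0(w)+b_1(w))/2$. By (7), the inequality $D(w,w)\ge\mathcal E$ implies
$$\beta(w)-q\ge c\,(b_0(w)-b_1(w))^2+\mathcal E.\tag{15}$$
The overall rate $\beta=\beta(\mathbf 1)$ has mean at most $q+pq\eta+o(\eta)$. It is a convex combination of $\beta(w)$ and $\beta(\mathbf 1-w/2)$, with coefficients bounded away from zero. So (15) gives
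$$\beta(w)=q+O_P(\eta),\qquad b_y(w)=q+O_P(\sqrt\eta),\qquad g_y(w)=p+O_P(\sqrt\eta).\tag{16}$$

Let $I$ indicate the $\lfloor n/2\rfloor$ largest payloads, and let $J$ indicate the rest. Put $D_1=D(I,J)$, $D_2=D(J,I)$, and
$$\beta_1=\tfrac12(b_1(I)+b_0(J)),\qquad\beta_2=\tfrac12(b_1(J)+b_0(I)).$$
Then $\beta_1+\beta_2=2\beta+O(1/n)=2q+O_P(\eta)$. Expanding around $q$ with (16) gives, for $k=1,2$,
$$D_k=2p(e^\epsilon-1)(\beta_k-q)+O_P(\eta).$$
As $D_k\ge\mathcal E$, both differences $\beta_k-q$ are bounded below by $-O_P(\eta)$. Their sum is $O_P(\eta)$, so each is $O_P(\eta)$, and so is each $D_k$. By (7) and $\Gamma'(q)=2p/q$,
$$D_1+D_2\le\Gamma(\beta_1)+\Gamma(\beta_2)+\mathcal E=\frac{4p}q(\beta-q)+o_P(\eta).\tag{17}$$

*(c) Passing to a limit.* Let $S_k=D_k/(2p^2\eta)$. The triples $(V,S_1,S_2)$ are tight, so we may pass to a weak limit. By (15), $\mathbb E(\beta-q)_+\le pq\eta+o(\eta)$. Thus (17) and Fatou's lemma show that the limit satisfies
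$$S_1,S_2\ge0,\qquad\mathbb E(S_1+S_2)\le2,\qquad\mathbb EV^2\le2-\iota.$$

Apply (14) to $(I,J)$ with $H=h(V,S_1,S_2)$, where $h\ge0$ is smooth and compactly supported. A swap moves $V$ by $\eta(a_i-a_j)/\mu$, and moves each $S_k$ by $O(1/(n\eta))=o(\eta)$.

Use (16) with the weights $I$, $J$, $I_i(2+a_i)/3$ and $J_i(2+a_i)/3$. It shows that the weighted sum of $a_i-a_j$ in (14), which is bounded, equals
$$p^2(\bar a_I-\bar a_J)+o_P(1)=2p^2\mu+o_P(1),$$
where $\bar a_I,\bar a_J$ are the mean payloads of the two halves. Divide (14) by $2p^2\eta$, and repeat with $(J,I)$. In the limit,
$$\mathbb E[S_1h]\ge\mathbb E[\partial_Vh],\qquad\mathbb E[S_2h]\ge-\mathbb E[\partial_Vh].$$

*(d) The limit has second moment at least two.* Take product test functions from a countable dense family. For almost every $(S_1,S_2)$, the conditional law $f$ of $V$ then satisfies $-S_1f\le f'\le S_2f$ in the sense of distributions. Hence $f$ is a positive Lipschitz density vanishing at infinity. Integrating from each end gives
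$$f(x)\le\min\Big\{S_2\int_{-\infty}^xf,\ \ S_1\int_x^\infty f\Big\}.$$
In particular $S_1,S_2>0$, and the quantile function at $u$ has derivative at least $1/\min\{S_2u,S_1(1-u)\}$. Equality holds for the difference of independent exponential variables with rates $S_1$ and $S_2$.

Variance is half the mean squared difference of two independent uniform quantiles. Therefore
$$\operatorname{Var}(V\mid S_1,S_2)\ge S_1^{-2}+S_2^{-2}\ge\frac8{(S_1+S_2)^2}.$$
Jensen's inequality gives $\mathbb EV^2\ge2$, a contradiction. ∎
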